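\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Limits of moment closure for noise-free Izhikevich neurons with adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Population density models of adapting neurons are usually reduced by a moment closure, which replaces the distribution of the adaptation variable at each voltage by a few of its moments. The mean-field model of Chen and Campbell rests on the first-order closure, and higher orders are the suggested route to greater accuracy.
We determine where this route leads for noise-free Izhikevich neurons that share an intrinsic current. We assume a bounded conductance, a drive bounded by $\mu^2$ with $\mu$ large, and spike and reset values $\pm V$ with $3\mu\le V\le e^{\sqrt\mu}$.
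The answer depends on the subthreshold adaptation $b$ and the adaptation jump $w_{\mathrm{jump}}>0$.
If $-(1-o(1))w_{\mathrm{jump}}/(2\mu)\le b\le0$, the conditional variance of the adaptation variable decays exponentially under every such input, and the second-order closure is exact for populations that start on the tonic orbit. This holds inside recurrent networks and needs no separation of time scales.
If $b>0$ or $b<-(1+o(1))w_{\mathrm{jump}}/(2\mu)$, no closure of any order is exact, even without coupling. A suitable periodic input makes the required number of moments grow exponentially in time.
Moreover, for each $K$, a suitable input produces two populations whose first $K$ moments agree at all voltages at some instant, but whose firing rates, averaged over an arbitrarily long subsequent window, differ by at least a constant independent of $K$.
This locates the upper edge of the window in which moment closure succeeds exactly, and the lower edge to leading order.
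\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

The activity of a large population of spiking neurons obeys a continuity equation on the state space of a single cell. For quadratic integrate-and-fire neurons this space is one-dimensional, and the Lorentzian ansatz reduces the equation to two ordinary differential equations \cite{MPR}. Spike frequency adaptation adds a second variable $w$ to the voltage $v$, and the exact reduction is lost. It has been recovered for a special adaptation law that does not involve the neuron's own spikes \cite{PCM}. For spike-triggered adaptation, the usual remedy is to keep a few conditional moments of $w$ and to close their equations by an assumption \cite{LT,NC1,NC2}.

Chen and Campbell \cite{CC} derived a four-dimensional model of a heterogeneous Izhikevich network in this way. Their first-order closure, $\langle w|v,\eta\rangle=\langle w|\eta\rangle$, says that among neurons with intrinsic current $\eta$ the mean adaptation does not depend on the voltage. They also let $v_{\mathrm{peak}}=-v_{\mathrm{reset}}\to\infty$. In reviewing their assumptions, they raise the possibility of a closure of higher order and leave its benefit to be assessed. One such closure had been proposed by Nicola, Ly and Campbell \cite{NLC}, who set the conditional variance of $w$ to zero in a noise-free network and reported improved agreement with simulations. We know of no result that says when this closure is valid, or whether further moments help when it is not.

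Here we answer both questions for noise-free neurons with large symmetric cut-offs, and for inputs bounded by a large constant $\mu^2$. To leading order, the outcome is decided by whether
\begin{equation}\label{eq:window}
-\frac{w_{\mathrm{jump}}}{2\mu}\le b\le 0,
\end{equation}
where $b$ is the subthreshold adaptation parameter. Inside this window the closure of \cite{NLC} is exact for populations that start on the tonic orbit, and its defect decays exponentially from other initial data (Theorem~\ref{thm:exact}). An explicit version of the condition covers the parameters of \cite{CC}, as long as the synaptic activity and net current stay within stated bounds.

Outside the window we prove two lower bounds, for uncoupled neurons with a common $\eta$ and a suitably chosen external current. Exactness at time $t$ requires a number of moments exponential in $t$ (Theorem~\ref{thm:count}). Further, any prediction of the time-averaged firing rate from $K$ moments has a worst-case error bounded below independently of $K$ (Theorem~\ref{thm:floor}). Each moment is a whole function of the voltage, so these bounds apply to systems of partial differential equations, with arbitrary nonlinear and nonlocal closure rules.

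Section~\ref{sec:model} sets out the network and its moment hierarchy. Section~\ref{sec:exact} derives the exact reduction, and section~\ref{sec:lower} constructs the inputs that give the lower bounds. Section~\ref{sec:discussion} reviews the assumptions and the relation to earlier work. Three computations are placed in the appendices.

\section{THE NETWORK SYSTEM}\label{sec:model}

Write $\kappa=w_{\mathrm{jump}}>0$ and $V=v_{\mathrm{peak}}=-v_{\mathrm{reset}}$. A neuron in the network of \cite{CC} obeys
\begin{subequations}\label{eq:neuron}
\begin{align}
v'&=G(t,v,w)=v^2-c(t)v+J(t)-w,\\
w'&=a(bv-w),\\
&\text{if } v=V, \text{ then } v\leftarrow -V \text{ and } w\leftarrow w+\kappa,
\end{align}
\end{subequations}
where $a>0$ and
\[
c=\alpha+g_{\mathrm{syn}}s,\qquad J=\eta+I_{\mathrm{ext}}+g_{\mathrm{syn}}s\,e_r .
\]
Here $s(t)$ is the synaptic gating variable. Neurons with the same $\eta$ form a \emph{group} and receive the same \emph{input} $(c,J)$, which we take to be piecewise continuous. The closure of \cite{CC} is imposed on each group separately, so we fix $\eta$.

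Let $\rho(t,v,w)$ be the distribution of the group, which may be a measure, and let
\[
M_k(t,v)=\int w^k\rho\,\mathrm{d}w=\langle w^k|v,\eta\rangle\,\rho^v(t,v|\eta).
\]
For $|v|<V$ the continuity equation gives, in the sense of distributions,
\begin{equation}\label{eq:hierarchy}
\partial_tM_k+\partial_v\big[(v^2-cv+J)M_k-M_{k+1}\big]=ka\,(bvM_{k-1}-M_k).
\end{equation}
A \emph{closure of order $K$} is any rule that determines $M_K(t,\cdot)$ from the profiles $M_0(t,\cdot),\dots,M_{K-1}(t,\cdot)$. It may also use the time, the entire input and the scalar $\int M_K\,\mathrm{d}v$. The closure of \cite{CC} has order one, and that of \cite{NLC} has order two.

We fix $a$, $\kappa$, $\alpha$, bounds $\bar c\ge|\alpha|$ and $\bar b>0$, and a margin $\gamma\in(0,1)$. Except in Proposition~\ref{prop:pair} and section~\ref{sec:ca3}, we assume
\begin{equation}\label{eq:standing}
|b|\le\bar b,\qquad \mu\ge\mu_0,\qquad 3\mu\le V\le e^{\sqrt\mu},
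\end{equation}
where $\mu_0$ is large and depends only on the fixed constants. An input is \emph{admissible} if $|c|\le\bar c$ and $|J|\le\mu^2$. The \emph{baseline} is the constant input $c=\alpha$, $J=J_0=\mu^2/2$.

We identify $(V,w)$ with $(-V,w+\kappa)$, which makes the state space a cylinder. The following lemma is proved in \ref{app:trap}.

\begin{lemma}\label{lem:trap}
There is a compact annulus $\D$, with an interval of $w$-values over each voltage, that is forward invariant under all admissible inputs. On $\D$ we have $|w|\le C_1\mu$, where $C_1=3\bar b+5\kappa/a+3$. We also have $G\le 2V^2$, and $G>0$ at $v=\pm V$.
\end{lemma}

Thus the flow on $\D$ is continuous and injective, and spikes are at least $1/V$ apart. For continuous inputs the flow is $C^1$ in the initial state, provided the neuron is not on the reset line at the initial or final time. We lift trajectories to the cover of the cylinder. The \emph{lifted voltage} is $X=v+2Vn$, where the integer $n$ increases by one at each spike.

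\begin{lemma}\label{lem:phase}
At the baseline, $\D$ contains a unique periodic orbit $\Gamma$, called the tonic orbit, with period $T_0$. There is a continuous phase $\theta$ on the lift of $\D$ that grows at rate $1/T_0$ at the baseline, gains $1$ when $X$ is shifted by $2V$, and is strictly decreasing in $w$ at fixed $X$. Uniformly on $\D$, every baseline trajectory approaches the trajectory on $\Gamma$ that has the same phase.
\end{lemma}

\begin{proof}
At the baseline, $G\ge J_0-\alpha^2/4-C_1\mu>0$ on $\D$. Trajectories therefore solve $\mathrm{d}w/\mathrm{d}v=a(bv-w)/G$, and
\[
\partial_w\,\frac{a(bv-w)}{G}=-\frac{a\,[v^2-(\alpha+b)v+J_0]}{G^2}<0 .
\]
The return map on the reset line is hence an increasing contraction of an interval. Its fixed point gives $\Gamma$. Let $t_j(z)$ be the time at which the trajectory from a lifted state $z$ reaches $X=-V+2Vj$. The interspike intervals converge geometrically to $T_0$, uniformly in $z$. So $\theta(z)=\lim_j(j-t_j(z)/T_0)$ exists, is continuous and is an asymptotic phase. Two trajectories that start at the same $X$ keep the order of their $w$-values at every later $X$. Since $\mathrm{d}t/\mathrm{d}v=1/G$ increases strictly with $w$, the one with larger $w$ has the smaller phase.
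\end{proof}

In particular, $\theta-X/(2V)$ is bounded on the lift of $\D$.

\section{EXACT SECOND-ORDER REDUCTION}\label{sec:exact}

The closure of \cite{NLC} asserts that two neurons of a group with the same voltage have the same adaptation. We first test this on a pair of neurons and then pass to the population.

\subsection{Neurons with a common voltage}

Let $b\le0$ and $\ep=a|b|$. Let $N_i(t)$ be the number of spikes of neuron $i$ in $(0,t]$.

\begin{proposition}\label{prop:pair}
Consider two solutions of \eqref{eq:neuron} with $b\le0$ and the same input, along which $G>0$ whenever $v=\pm V$. Assume one of the following.
\begin{enumerate}
\item[(i)] $2|b|V\le\kappa$. In this case put $e_0=0$.
\item[(ii)] There are constants $v_0,c_0\ge0$ and $\nu>0$ with $|b|\le\nu\le V-v_0$ and
\begin{equation}\label{eq:explicit}
2|b|\big(\nu+c_0+5a+3a\log(V/\nu)\big)\le\kappa,
\end{equation}
such that $|c(t)-2v_0|\le c_0$ and $|G(t,v_0,w_i(t))|\le\nu^2-e_0$ for $i=1,2$ and all times, where $e_0=\ep(1+\log(V/\nu))$.
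\end{enumerate}
Then, whenever $v_1(t)=v_2(t)$,
\begin{equation}\label{eq:pair}
e^{at/2}\,|w_1(t)-w_2(t)|+\kappa\,|N_1(t)-N_2(t)|\le|w_1(0)-w_2(0)|+e_0 .
\end{equation}
\end{proposition}

\begin{proof}
We use a variable $u=w+\ep\Lambda(v)$, where $0\le\ep\Lambda\le e_0$ and $\Lambda(-V)\ge\Lambda(V)$. It jumps by a constant $\kappa'\ge\kappa$ at each spike, and between spikes it obeys an equation $u'=H(t,v,u)$. We need
\begin{equation}\label{eq:H}
\partial_vH\le0,\qquad \partial_uH\le-a/2,\qquad H(t,-V,u+\kappa')\le H(t,V,u).
\end{equation}
In case (i) take $\Lambda=0$. Then $H=-\ep v-au$, and the last inequality reads $2\ep V\le a\kappa$. In case (ii), \ref{app:change} constructs a $\Lambda$ for which \eqref{eq:H} holds at all states with $|G(t,v_0,w)|\le\nu^2$.

Put $U=u-\kappa'n$, so that $X$ and $U$ are continuous in time. We claim that
\begin{equation}\label{eq:decay}
(U_2-U_1)'\le-\tfrac a2(U_2-U_1)\quad\text{whenever } X_2\ge X_1 \text{ and } U_2\ge U_1 .
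\end{equation}
To see this, join $(X_1,U_1)$ to $(X_2,U_1)$ and then to $(X_2,U_2)$ by segments. Along this path $u$ is nondecreasing, so $w$ stays in $[w_1-e_0,w_2+e_0]$ and \eqref{eq:H} applies. On the first segment $H$ does not increase, by the first and third inequalities. On the second it falls by at least $\frac a2(U_2-U_1)$. This proves \eqref{eq:decay}.

Now suppose $v_1(t)=v_2(t)$, and choose lifts with $X_1(t)=X_2(t)$. If $w_1(t)=w_2(t)$, the two solutions coincide. Otherwise label them so that $d=w_2(t)-w_1(t)>0$, and follow them backward in time. As long as the two inequalities in \eqref{eq:decay} hold, $U_2-U_1$ stays at least $d$. At any instant with $X_2=X_1$ and $U_2>U_1$, the left derivative of $X_2-X_1$ equals $-(U_2-U_1)<0$, even if both neurons are being reset. Hence $X_2>X_1$ just before that instant. Both inequalities therefore persist down to time $0$, where $U_2-U_1\ge de^{at/2}$ and $n_2-n_1=N_1(t)-N_2(t)\ge0$. It follows that
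\[
de^{at/2}+\kappa\,(N_1(t)-N_2(t))\le u_2(0)-u_1(0)\le|w_1(0)-w_2(0)|+e_0. \qedhere
\]
\end{proof}

\subsection{The closed system}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:standing} and $-(1-\gamma)\kappa/(2\mu)\le b\le0$, and put $D=3C_1\mu$. The following hold for every admissible input.
\begin{enumerate}
\item[(a)] For every initial distribution on $\D$, $\operatorname{Var}(w|v,\eta)\le D^2e^{-at}$. The spike counts of any two neurons of the group, over any time interval, differ by at most $D/\kappa+2$.
\item[(b)] For every initial distribution on $\Gamma$, the group lies at each time on a continuous graph $w=W(t,v)$ with $W(t,-V)=W(t,V)+\kappa$. The hierarchy \eqref{eq:hierarchy} then closes exactly:
\begin{subequations}\label{eq:closed}
\begin{align}
\partial_tM_0+\partial_v\big[G(t,v,W)M_0\big]&=0,\\
\partial_t(WM_0)+\partial_v\big[G(t,v,W)\,WM_0\big]&=a(bv-W)M_0 .
\end{align}
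\end{subequations}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:pair}(ii) with $v_0=0$, $c_0=\bar c$ and $\nu=\mu+C_1$. For large $\mu$ we have $e_0\le C_1\mu$, so $|J-w|\le\mu^2+C_1\mu\le\nu^2-e_0$. The left side of \eqref{eq:explicit} is at most $(1-\gamma)\kappa(1+O(\mu^{-1/2}))\le\kappa$. Thus \eqref{eq:pair} holds with right side at most $D$, which gives the variance bound.

Start two neurons with $n=0$, so that $|X_1-X_2|<2V$ initially. By \eqref{eq:pair}, the continuous function $X_1-X_2$ can equal $2Vj$, with $j$ an integer, only if $|j|\le D/\kappa$. Hence $|X_1-X_2|<2V(D/\kappa+1)$ at all times. Since any time can serve as the origin, (a) follows.

For (b), extend the input to negative times by the baseline. Neurons on $\Gamma$ then lie in $\D$ for all negative times. Sending the initial time in \eqref{eq:pair} to $-\infty$ shows that the image of $\Gamma$ meets each voltage at most once. This image is a closed curve going round the cylinder, so it is a continuous graph. Then $M_k=W^kM_0$, and \eqref{eq:closed} is \eqref{eq:hierarchy} for $k=0,1$.
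\end{proof}

The theorem makes no assumption on how $s(t)$ is generated. It applies to every group with admissible input in a recurrent network, for any number of populations and any distribution of $\eta$, whether the network fires tonically or bursts. The relation $W(t,-V)=W(t,V)+\kappa$ also shows that $W$ is not constant in $v$, as the first-order closure would require.

\subsection{The hippocampal parameter set}\label{sec:ca3}

Condition \eqref{eq:explicit} can be checked without taking a limit. The single-population values in \cite{CC} are $\alpha=0.6215$, $g_{\mathrm{syn}}=1.2308$, $e_r=1$, $a=0.0077$, $b=-0.0062$, $\kappa=0.0189$ and $V=200$. Suppose that, for the neurons of a group,
\begin{equation}\label{eq:range}
0\le s\le0.6,\qquad|\eta+I_{\mathrm{ext}}-w|\le0.65 .
\end{equation}
Take $v_0=0.495$, $c_0=0.37$ and $\nu=0.99$. Then $|G(t,v_0,w)|<0.961$ and $\nu^2-e_0>0.979$, and the left side of \eqref{eq:explicit} is less than $0.01887$. So \eqref{eq:pair} holds, and the conditional variance is $O(e^{-at})$, for as long as \eqref{eq:range} does. For scale, the time series in \cite{CC} use mean intrinsic currents of at most $0.25$.

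\section{LOWER BOUNDS FOR CLOSURES OF ALL ORDERS}\label{sec:lower}

Throughout this section we assume \eqref{eq:standing} and
\begin{equation}\label{eq:outside}
b>0\qquad\text{or}\qquad b<-(1+\gamma)\frac{\kappa}{2\mu}.
\end{equation}
We take $g_{\mathrm{syn}}=0$, so that $c=\alpha$ and $J$ is set by the external current. We first make one neuron overtake another, and then amplify this event by repetition.

\subsection{A stimulus that reverses the order of two neurons}

A \emph{stimulus} is a continuous admissible $J$ on a finite time interval that equals $J_0$ at both ends. Its phase transition map $f$ sends the phase of a lifted point of $\Gamma$ to its phase after the stimulus. This map is continuous, and $f(x+1)=f(x)+1$.

\begin{lemma}\label{lem:fold}
There is a stimulus for which $f(x)>f(y)$ for some $x<y$.
\end{lemma}

\begin{proof}
In \ref{app:fold} we construct a continuous admissible $J$, starting at $J_0$, and a trajectory starting on $\Gamma$ with the following property. A perturbation tangent to $\Gamma$, which initially has $\delta v>0$, later has $\delta v<0$. So a neuron that starts slightly ahead on $\Gamma$ is overtaken.

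Stop at the first time the two lifted voltages meet. The left derivative of their difference shows that the former leader has at least as large a $w$, and the two values differ by injectivity. By Lemma~\ref{lem:phase} the former leader now has the smaller phase. This strict inequality survives if $J$ is returned continuously to $J_0$ in a short enough time.
\end{proof}

\subsection{Repeated stimuli}

Fix this stimulus. Waiting at the baseline for a time $\beta T_0$ before applying it replaces $f$ by $x\mapsto f(x+\beta)$. We call a finite composition of such maps a \emph{composite}. Adding an integer to $\beta$ only adds an integer to the composite, so all waits can be made as long as we wish. By Lemma~\ref{lem:phase} and uniform continuity, for each composite $F$ and each $\delta>0$ there are therefore an integer $j$ and a stimulus whose flow map $\Pi$ satisfies
\begin{equation}\label{eq:realize}
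|\theta(\Pi z)-F(\theta(z))-j|<\delta\quad\text{for all lifted } z\in\D .
\end{equation}
The function $f(x)-x$ is $1$-periodic and not constant. Let $1/p$, with $p$ a positive integer, be its least period.

\begin{lemma}\label{lem:gap}
Let $\ell<\ell'$ be real numbers outside $p^{-1}\mathbb{Z}$. For every $x$ there is a composite $F$ with $F(x+\ell)-F(x)=\ell'$.
\end{lemma}

\begin{proof}
The function $y\mapsto f(y+\ell)-f(y)-\ell$ has mean zero. Its maximum $h(\ell)$ is thus nonnegative, and it vanishes only for $\ell\in p^{-1}\mathbb{Z}$. Also, $h$ is continuous and $1/p$-periodic. By the choice of $\beta$, one step changes a gap $\ell$ into any prescribed value in $[\ell,\ell+h(\ell)]$. Within an interval $(i/p,(i+1)/p)$, any larger gap is therefore reached in finitely many steps.

It remains to cross the end points. For every small $\delta>0$ there is a $y$ with $f(y-\delta)>f(y)$. Otherwise $f(y-\delta)\le f(y)$ would hold for all $y$ along a sequence $\delta\to0$, and $f$ would be nondecreasing. Hence $h(-\delta)>\delta$. From the gap $(i+1)/p-\delta$, one step then reaches every gap slightly larger than $(i+1)/p$.
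\end{proof}

\begin{lemma}\label{lem:sheets}
There is a stimulus, of duration $T_*$, whose periodic repetition has the following property. For each $n\ge1$ there are an open voltage interval $A$ and $2^n$ disjoint arcs of $\Gamma$ that are carried diffeomorphically, at time $nT_*$, onto disjoint graphs $w=W_j(v)$, $v\in A$.
\end{lemma}

\begin{proof}
Call a lifted arc \emph{long} if the phases of its end points differ by at least $L-1$. Since $\theta-X/(2V)$ is bounded, we can fix $L\ge4$, outside $p^{-1}\mathbb{Z}$, such that the interior of each long arc passes through every voltage. Lemma~\ref{lem:gap}, with $\ell=-1/(2p)$ and $\ell'=L$, gives a composite $F$ and points $x_1<x_2<x_1+1$ with
\[
F(x_1)-F(x_2)=L,\qquad F(x_1+1)-F(x_2)=L+1 .
\]
Realize $F$ by a stimulus as in \eqref{eq:realize}, with $\delta=1/2$.

For some integer $i$, a long arc contains two subarcs with disjoint interiors, one joining the phases $x_1+i$ and $x_2+i$, the other joining $x_2+i$ and $x_1+1+i$. The images of both under $\Pi$ are long. One turn of $\Gamma$ also consists of two such subarcs. By induction, $\Gamma$ contains $2^n$ arcs with disjoint interiors whose images at time $nT_*$ are long. Every voltage is thus taken by at least $2^n$ neurons, and their $w$-values are distinct by injectivity.

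Away from the reset line, the final voltage is a $C^1$ function of the initial phase. By Sard's theorem it has a regular value in $(-V,V)$ that is not taken by the neuron starting on the reset line. The inverse function theorem now gives $A$ and the graphs.
\end{proof}

We call these graphs \emph{sheets}. If $d_j$ are continuous functions with compact support in $A$, the measure
\begin{equation}\label{eq:measure}
\sum_j d_j(v)\,\delta\big(w-W_j(v)\big)\,\mathrm{d}v
\end{equation}
is the image of a continuous signed density on $\Gamma$. Its moments are $\sum_jd_jW_j^k$.

\subsection{The number of moments}

\begin{theorem}\label{thm:count}
Assume \eqref{eq:standing}, \eqref{eq:outside} and $g_{\mathrm{syn}}=0$. There is a continuous admissible input, of period $T_*$, with the following property whenever $1\le K<2^n$. Arbitrarily close to the stationary density on $\Gamma$ there is a second continuous probability density such that, at time $nT_*$, the two populations have the same $M_0,\dots,M_{K-1}$ and the same $\int M_K\,\mathrm{d}v$, but different $M_K$. Hence a closure that is exact at time $nT_*$ for all continuous initial densities on $\Gamma$ has order at least $2^n$.
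\end{theorem}

\begin{proof}
Take $K+1$ sheets $W_0,\dots,W_K$ from Lemma~\ref{lem:sheets}, and a smooth $\psi\not\equiv0$ with compact support in $A$ and $\int\psi=0$. In \eqref{eq:measure} put
\[
d_j=\psi\Big/\prod_{i\ne j}(W_j-W_i).
\]
By the divided difference formula, $\sum_jd_jW_j^k$ equals $0$ for $k<K$ and $\psi$ for $k=K$. In particular, the corresponding signed density on $\Gamma$ has mass zero. Add a small multiple of it to the stationary density, which is uniform in the phase.
\end{proof}

\subsection{The error in the firing rate}

Theorem~\ref{thm:count} leaves open the possibility that the error of a closure tends to zero as its order grows. The next result excludes this for the firing rate, in the worst case over inputs and initial densities.

\begin{theorem}\label{thm:floor}
Assume \eqref{eq:standing}, \eqref{eq:outside} and $g_{\mathrm{syn}}=0$. There is an $r_*>0$ such that, for every $K\ge1$, some continuous admissible input and some time $T$ have the following property. For every sufficiently large $t$ there are two continuous probability densities on $\Gamma$ for which
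\begin{enumerate}
\item[(a)] the profiles $M_0,\dots,M_{K-1}$ agree at time $T$;
\item[(b)] the population firing rates, averaged over $(T,T+t]$, differ by at least $r_*$.
\end{enumerate}
Consequently, any rule that predicts this average from the input and from these profiles at time $T$ errs by at least $r_*/2$ for one of the two populations.
\end{theorem}

\begin{proof}
\emph{Step 1: two neurons can be separated at a fixed rate.}
Let $I_0=[1/(4p),3/(4p)]$. Consider pairs of lifted states in $\D$ whose phase gap lies in $I_0$. Modulo a common shift of $X$ by multiples of $2V$, they form a compact set. By Lemma~\ref{lem:gap} and \eqref{eq:realize}, each such pair has a stimulus that moves its gap into the interior of $I_0+1$. The same stimulus works for nearby pairs, so finitely many stimuli suffice. Let $\tau$ be their longest duration. It does not depend on $K$.

A pair with any gap in $(0,1/p)$ is brought into $I_0+1$ by one preliminary stimulus. We then apply stimuli from the finite list in succession, moving the gap into $I_0+2$, $I_0+3$, and so on. After a time $t$, the spike counts of the two neurons differ by at least $t/\tau-O(1)$.

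\emph{Step 2: there is a pair that the moments barely distinguish.}
Put $\delta=1/(16V\tau)$. Run the input of Lemma~\ref{lem:sheets} until $T=nT_*$, where $2^n>K$. Fix $v_*\in A$ and let $S=\{W_j(v_*)\}$. Let $\mathcal{P}$ be the space of polynomials of degree less than $K$, with norm $\|Y\|=\max_S|Y|$.

The evaluations at points of $S$ lie in the unit ball of the $K$-dimensional dual space. By the usual volume argument, this ball is covered by at most $(1+4/\delta)^K$ sets of diameter at most $\delta$. The phases of the states of $\D$ with $X=v_*$ are covered by intervals shorter than $1/p$, whose number is bounded independently of $n$. For $n$ large, the pigeonhole principle therefore gives distinct $\omega,\omega'\in S$ whose phases differ by less than $1/p$, and for which
\begin{equation}\label{eq:close}
|Y(\omega)-Y(\omega')|\le\delta\|Y\|\qquad\text{for all } Y\in\mathcal{P}.
\end{equation}
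Their phases are distinct by Lemma~\ref{lem:phase}. From time $T$ on, apply the input of Step 1 for this pair.

\emph{Step 3: duality.}
For $w\in S$, let $R(w)$ be the number of spikes fired in $(T,T+t]$ by the neuron that is at $(v_*,w)$ at time $T$, divided by $t$. For large $t$ we have $0\le R\le2V$ and $|R(\omega)-R(\omega')|\ge3/(4\tau)$. Let $Y\in\mathcal{P}$ be a best uniform approximation of $R$ on $S$, with error $E$. Then $\|Y\|\le4V$, and \eqref{eq:close} gives
\[
\frac{3}{4\tau}\le2E+4V\delta,\qquad\text{so that}\qquad 2E\ge\frac1{2\tau}.
\]
By the Hahn--Banach theorem there are weights $d_j$ on $S$ that annihilate $\mathcal{P}$, with $\sum|d_j|=2$ and $\sum d_jR(W_j(v_*))=2E$. Since $\mathcal{P}$ contains the constants, the positive and negative parts of $d$ are probability vectors. They have the same moments of degree less than $K$, and their mean rates differ by $2E$.

\emph{Step 4: passage to densities.}
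The matrix $(W_j(v)^k)_{k<K,\,j}$ has rank $K$ throughout $A$. The orthogonal projection $d(v)$ of $d$ onto its kernel is thus continuous, and $d(v_*)=d$. Take a continuous $\psi\ge0$, not identically zero, supported near $v_*$. In \eqref{eq:measure} use the weights $\psi\,d_j^+$ for one population and $\psi\,d_j^-$ for the other. The two masses are equal, so after normalization (a) holds exactly.

Fix $t$ and shrink the support of $\psi$. By continuity of the flow, the spike counts on each sheet then differ from the count at $v_*$ by at most one. The masses of the sheets tend to $d_j^\pm(v_*)$. The averaged rates therefore differ by at least $1/(2\tau)-2/t-o(1)$, which proves (b) with $r_*=1/(3\tau)$.
\end{proof}

Inside the window, by contrast, Theorem~\ref{thm:exact}(a) shows that the averaged rates of \emph{any} two populations in $\D$ under the same admissible input differ by at most $(D/\kappa+2)/t$.

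\section{DISCUSSION}\label{sec:discussion}

Under assumption \eqref{eq:standing}, and apart from a narrow margin at the lower edge of \eqref{eq:window}, raising the order of the closure in \cite{CC} has one of two outcomes. Either the second order is already exact for populations starting on the tonic orbit, or no order is exact and the worst-case error in the firing rate stays bounded away from zero. For fixed $b$ and $\mu\to\infty$, only purely spike-triggered adaptation, $b=0$, remains in the first class.

The two edges have simple interpretations. For $b>0$ there is a holding voltage at which the subthreshold dynamics rotate, and the rotation winds up the population. For $b<0$, the most hyperpolarizing input places rest and threshold about $2\mu$ apart, so the equilibrium values of $w$ at these two voltages differ by about $2|b|\mu$. If the jump $\kappa$ is smaller than this, a neuron that fires from threshold returns towards rest with too little adaptation, and it can overtake a neuron that fired earlier.

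The results rest on the following assumptions.

1. There is no noise. Noise would give a positive conditional variance inside the window and would blur the sheets outside it. We make no claim about that case.

2. The cut-offs are large and symmetric. In \cite{CC} this serves the Lorentzian ansatz. Here it ensures that the reset line is always crossed in one direction. With a reset close to threshold, neurons of this type can be chaotic under constant input \cite{RSTV}, and our arguments do not apply.

3. The input bound is large. This is used for Lemmas~\ref{lem:trap} and~\ref{lem:phase}, and to make the two estimates of the lower edge meet. We have not located that edge exactly for finite $\mu$. The constants $T_*$ and $r_*$ depend on the parameters and are not explicit.

4. The closure is applied at fixed $\eta$. The system \eqref{eq:closed} is a pair of partial differential equations for each group. It does not justify the Lorentzian ansatz, or the replacement of $\langle w|\eta\rangle$ by $\langle w\rangle$, whose effect is discussed in \cite{PCM}. The lower bounds concern one group under a designed external current. They exclude closures that are meant to hold for every group and input. They do not give a bound independent of $K$ for the rate averaged over a continuous distribution of $\eta$, and they do not show that an autonomous network generates such inputs.

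The closest earlier work is that of Nicola, Ly and Campbell \cite{NLC}, to whom the system \eqref{eq:closed} is due as an approximation. Ly and Tranchina \cite{LT} documented failures of particular low-order closures for noisy neurons with synaptic kinetics. The lower bounds here cover all closure rules and all orders.

Several ideas in the proofs come from other settings. The backward comparison in Proposition~\ref{prop:pair} follows the theory of competitive systems \cite{Hirsch}. The added ingredient is a change of variable that carries the order through the spike and the reset. The uniqueness of the firing rate for one-dimensional neurons with a monotone firing map is treated in \cite{Brette}. Non-monotone phase transition maps are a known source of chaos in forced oscillators \cite{GG,WY}, and chaos has been found in forced integrate-and-fire neurons with threshold fatigue \cite{CLP}. The link between the number of branches of a solution and the number of moments needed to describe it appears in the theory of multi-branch solutions of conservation laws \cite{BC}. The duality between moment matching and polynomial approximation is a standard tool for lower bounds in statistics \cite{WuYang}.

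\appendix

\section{The trapping region}\label{app:trap}

Define
\[
Q=w-\frac{ab}{2}\log\Big(1+\frac{v^2}{\mu^2}\Big)+\kappa\,\phi(v),\qquad\phi(v)=\frac{\arctan(v/\mu)}{2\arctan(V/\mu)} .
\]
The reset leaves $Q$ unchanged. For large $\mu$, we have $|Q-w|\le a\bar b\log V+\kappa/2\le\mu$. Along solutions,
\[
Q'=-aw+ab\,v\,\frac{v^2+\mu^2-G}{v^2+\mu^2}+\kappa\,\phi_v\,G,\qquad 0<\phi_v\le\frac{\mu}{v^2+\mu^2}.
\]
If $|w|\le\mu^2$ and $\bar c\le\mu$, then $|G-v^2-\mu^2|\le\mu|v|+3\mu^2$. The last two terms of $Q'$ are then bounded in absolute value by $3a\bar b\mu$ and $5\kappa\mu$. Hence
\[
|Q'+aQ|\le(3a\bar b+5\kappa+a)\mu=a(C_1-2)\mu .
\]
Let $\D=\{|v|\le V,\ |Q|\le(C_1-1)\mu\}$. On this set $|w|\le C_1\mu\le\mu^2$, so the estimate applies, and $|Q|$ decreases strictly on the boundary. Since $V\ge3\mu$, we have $G\ge V^2-\mu V-2\mu^2>0$ at $v=\pm V$, and $G\le V^2+\mu V+2\mu^2\le2V^2$ throughout. This proves Lemma~\ref{lem:trap}.

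\section{The change of variable}\label{app:change}

Put $x=v-v_0$ and $\tilde c=c-2v_0$, so that $G=q(x)=x^2-\tilde cx+m$ with $m=G(t,v_0,w)$. We assume $|\tilde c|\le c_0$ and $|m|\le\nu^2$. In this appendix, primes on $y$, $P$ and $q$ denote derivatives in $x$. Let
\[
c_1=c_0+5a,\qquad P_0=\nu+c_1,\qquad P(x)=P_0+3a\max\Big\{0,\log\frac{x}{2P_0}\Big\},
\]
and let $y$ be the continuous odd function with
\[
y(x)=\frac{x}{x^2+c_1x+\nu^2}\quad(0\le x\le\nu),\qquad y(x)=\frac1{x+P(x)}\quad(x\ge\nu).
\]
Set $\Lambda=\int_0^xy$. We have $|y|\le1/(2\nu)$ everywhere and $|y|\le1/(|x|+\nu)$ for $|x|\ge\nu$. Since $|x|\le2V-\nu$, this gives $0\le\Lambda\le1+\log(V/\nu)$. Also $\Lambda$ is at least as large at $v=-V$ as at $v=V$, because $v_0\ge0$.

The variable $u=w+\ep\Lambda$ has $H=-\ep v-aw+\ep yG$, with $w=u-\ep\Lambda$. Since $\ep|y|\le a/2$,
\[
\partial_uH=-a-\ep y\le-\frac a2,\qquad\partial_vH=-\ep\big[1-y'q-(q'+a+\ep y)y\big].
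\]
The first inequality of \eqref{eq:H} thus follows if
\begin{equation}\label{eq:barrier}
y'q+q'y+\tfrac32a|y|\le1
\end{equation}
away from the finitely many corners of $y$. The substitution $(x,\tilde c)\to(-x,-\tilde c)$ reduces this to $x>0$.

For $x<\nu$ we have $y'\ge0$, $q\le x^2+c_1x+\nu^2$ and $q'+\frac32a\le2x+c_1$. The left side of \eqref{eq:barrier} is then at most $[(x^2+c_1x+\nu^2)y]'=1$.

For $x>\nu$, multiply \eqref{eq:barrier} by $(x+P)^2$ and use $q(-P)=q(x)-q'(x)(x+P)+(x+P)^2$. The inequality becomes
\[
q(-P)+P'q(x)\ge\tfrac32a(x+P).
\]
Note that
\begin{equation}\label{eq:qP}
q(\pm P)\ge P(P-c_0-\nu)\ge5aP .
\end{equation}
This suffices for $x<2P_0$, where $P'=0$ and $x+P<3P$. For $x>2P_0$ we have $q(x)\ge x(x-c_0-\nu)\ge x^2/2$, so $P'q(x)\ge\frac32ax$, and \eqref{eq:qP} supplies the rest.

It remains to check the reset. Let $x_+=V-v_0\ge\nu$ and $x_-=-V-v_0\le-\nu$, and put $P_\pm=P(|x_\pm|)$. Polynomial division and \eqref{eq:qP} give
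\begin{align*}
(yq)(x_+)&=x_+-P_+-\tilde c+\frac{q(-P_+)}{x_++P_+}\ge x_+-P_+-\tilde c,\\
(yq)(x_-)&=x_-+P_--\tilde c+\frac{q(P_-)}{x_--P_-}\le x_-+P_--\tilde c .
\end{align*}
These bounds do not involve $m$, so they hold although $m$ changes at the reset. The change of $H$ across the reset is therefore
\[
2\ep V-a\kappa+\ep\big[(yq)(x_-)-(yq)(x_+)\big]\le\ep(P_++P_-)-a\kappa .
\]
Since $P_\pm\le P_0+3a\log(V/\nu)$, this is at most zero by \eqref{eq:explicit}.

\section{Construction of the overtaking input}\label{app:fold}

Put $x=v-\alpha/2$, so that $x'=G=x^2+m$ with $m=J-w-\alpha^2/4$. We prescribe $m(t)$ along one reference neuron, and define $J$ from $m$ and that neuron's $w$. If $|m|\le\mu^2-2C_1\mu$, then $|J|<\mu^2$ while the neuron is in $\D$. By Lemma~\ref{lem:trap} the neuron then never leaves $\D$, and $J$ is admissible. The function $J$ is continuous if $m$ is continuous apart from a drop by $\kappa$ at each spike.

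Start the reference neuron on $\Gamma$ at $x=-a$, where its speed is $J_0+O(\mu)$. Let $\lambda=\mu-2C_1$. We can bring it to rest at any $x_*\in(-a,\lambda]$ along a nondecreasing $C^1$ path that starts with this speed and never exceeds it. Then $m=x'-x^2$ stays in the permitted range, and $J$ starts at $J_0$.

The variational equations are
\[
\delta v'=2x\,\delta v-\delta w,\qquad\delta w'=ab\,\delta v-a\,\delta w .
\]
At a spike, with $\mp$ marking values before and after the reset,
\begin{equation}\label{eq:saltation}
\delta v^+=\frac{G^+}{G^-}\,\delta v^-,\qquad\delta w^+=\delta w^--a(2bV+\kappa)\frac{\delta v^-}{G^-}.
\end{equation}
Take the solution that is initially tangent to $\Gamma$, with $\delta v>0$. If $\delta v$ ever vanishes, then $\delta w\ne0$ there and $\delta v$ changes sign, as required. So suppose that $\delta v>0$ for all time. Then $\sigma=\delta w/\delta v$ stays finite and obeys
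\begin{equation}\label{eq:riccati}
\sigma'=ab-(a+2x)\sigma+\sigma^2 .
\end{equation}
We choose the input so that this is impossible.

\emph{The case $b>0$.} Hold the neuron at $x_*=-a/2$. Then $\sigma'=ab+\sigma^2$, and $\sigma$ blows up in finite time.

\emph{The case $b<-(1+\gamma)\kappa/(2\mu)$.} Let $\ep=a|b|$, and hold the neuron at $x_*=\lambda$, so that $m=-\lambda^2$. While $\sigma\le-\ep/(2\lambda)$, equation \eqref{eq:riccati} gives $\sigma'\ge a\ep/(2\lambda)$. After a finite time, therefore, $\sigma>-\ep/(2\lambda)$. A small brief increase of $m$ now moves $x$ slightly above $\lambda$ and leaves $\sigma>-\ep/(x+\lambda)$. Keep $m=-\lambda^2$ until the neuron spikes. After the spike keep $m=-\lambda_1^2$, where $\lambda_1=\sqrt{\lambda^2+\kappa}$. For large $\mu$ these values are in the permitted range.

While $m$ is constant, the quantity $\xi=x+\sigma G/\ep$ satisfies
\begin{equation}\label{eq:xi}
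\xi'=(\xi-x)(\sigma-a),
\end{equation}
and \eqref{eq:saltation} gives $\xi^+=\xi^--\kappa/|b|$. Before the spike, the inequality $\sigma>-\ep/(x+\lambda)$ is equivalent to $\xi>\lambda$. It persists, because at $\xi=\lambda$ both factors in \eqref{eq:xi} are negative. Hence $\xi^+>\lambda-\kappa/|b|$.

Now measure time from the spike, and put $z=-x-\lambda_1>0$ and $\zeta=\xi+\lambda_1$. Then
\[
z'=-G=-z(z+2\lambda_1),\qquad\sigma=\frac{\ep(\zeta+z)}{G},\qquad\zeta'=(\zeta+z)(\sigma-a)\ge-a(\zeta+z).
\]
The first equation gives $z/(z+2\lambda_1)\le e^{-2\lambda_1t}$. As $a\le\lambda_1$, it follows that $e^{at}\le(1+2\lambda_1/z)^{1/2}$. Therefore
\[
\int_0^\infty e^{at}z\,\mathrm{d}t\le\int_0^{z(0)}\frac{\mathrm{d}z}{\sqrt{z(z+2\lambda_1)}}=\operatorname{arcosh}\frac{V+\alpha/2}{\lambda_1}\le\log V\le\sqrt\mu .
\]
For large $\mu$ we conclude that
\[
e^{at}\zeta(t)\ge\zeta(0)-a\sqrt\mu\ge2\lambda-\frac{2\mu}{1+\gamma}-a\sqrt\mu\ge1 .
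\]
Since $G=O(e^{-2\lambda_1t})$, this forces $\sigma\to+\infty$. But $a+2x<0$, so \eqref{eq:riccati} gives $\sigma'\ge\sigma^2-\ep$, and $\sigma$ blows up in finite time. This contradiction completes the construction.

\end{document}
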